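\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bern}{\textsf{Bern}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Can the Fr\'echet-Hoeffding bounds be the only constraints on correlations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $n \geq 3$ nondegenerate marginals with finite variances. The convexity
parameter of Huber and Mari\'c records where the correlation of a pair lies
between its Fr\'echet-Hoeffding bounds, so every joint distribution gives a
point of the cube $[0,1]^{\binom n2}$. Symmetric Bernoulli marginals give the
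smallest set of such points. We ask how large the set can be. We determine
exactly which corners of the cube it contains, extending Dall'Aglio's
criterion for pairwise countermonotonicity. There are at most $n!$ of them,
and this is sharp. Nevertheless, for every $\eps \in (0,1/2]$ there are
Bernoulli marginals that attain all of $[\eps,1-\eps]^{\binom n2}$. Our main
result gives the price of this freedom. Among marginals on $[0,1]$ for which
each covariance ranges over an interval of length at least
$\delta \in (0,1/2]$, the best possible $\eps$ is of order $\delta^{1/(n-2)}$,
with constants that depend on neither $n$ nor $\delta$.
\end{abstract}

\section{Introduction}

Suppose that a random vector $(X_1,\ldots,X_n)$ is to be built from given
distribution functions $F = (F_1,\ldots,F_n)$ and given correlations.
Throughout, $n \geq 3$ and each $F_i$ is nondegenerate with finite variance.
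Write $F_i^{-1}(u) = \inf\{x : F_i(x) \geq u\}$ and let $U$ be uniform on
$(0,1)$. The Fr\'echet-Hoeffding bounds say that $\cov(X_i,X_j)$ lies between
\[
c_{ij}^- = \cov(F_i^{-1}(U),F_j^{-1}(1-U)) \quad\text{and}\quad
c_{ij}^+ = \cov(F_i^{-1}(U),F_j^{-1}(U)).
\]
Each bound is attained only by the bivariate law displayed, which is called
countermonotone in the first case and comonotone in the second. These bounds
are easy to check one pair at a time. Are there marginals for which nothing
else needs to be checked?

Earlier work studies the further constraints that arise for particular
marginals. For normal marginals the constraint is nonnegative definiteness.
Devroye and Letac~\cite{dl} showed that the same is true of uniform marginals
when $n \leq 9$. Wang, Wang and Wang~\cite{www} showed that it is false for
$n \geq 12$, and Wang and Zhang~\cite{wz} settled the remaining dimensions.
Chaganty and Joe~\cite{cj} gave inequalities for Bernoulli marginals.

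Less is known for general marginals. Dall'Aglio~\cite{da} determined when all
the lower bounds can be attained at once, and Lauzier, Lin and
Wang~\cite{llw} gave a stochastic representation of the resulting vectors.
Huber and Mari\'c~\cite{hm} measured each correlation relative to its two
bounds, and showed that on this scale symmetric Bernoulli marginals are the
most restrictive of all. They later identified the set for these marginals
with the cut polytope~\cite{hm2}. Hofert and Koike~\cite{hk} noted that when
all components share one symmetric marginal, the normal is least restrictive.

We look for the least restrictive marginals when they are allowed to be
unequal and skewed. The pairwise bounds are never the only constraints, but
they can come arbitrarily close. For bounded marginals we find how close, up
to an absolute constant factor.

\paragraph{The defect.}
Let $w_{ij} = c_{ij}^+ - c_{ij}^- > 0$. Following~\cite{hm}, the
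{\em convexity parameter} of $X_i$ and $X_j$ is
\[
\lambda_{ij} = \frac{\cov(X_i,X_j) - c_{ij}^-}{w_{ij}},
\]
and the complete graph with edge weights $\lambda_{ij}$ is the
{\em convexity graph}. Increasing affine maps of the components leave it
unchanged. Let $\Lambda(F) \subseteq [0,1]^{\binom n2}$ be the set of convexity
graphs of joint distributions with marginals $F$. It is convex and compact,
since these distributions form a convex, weakly compact set on which each
$X_iX_j$ is uniformly integrable.

\begin{theorem}[Huber and Mari\'c~\cite{hm}]
\label{THM:hm}
If $B_1,\ldots,B_n$ are $\bern(1/2)$ variables with any joint distribution,
then the graph with weights $\prob(B_i = B_j)$ lies in $\Lambda(F)$ for every
$F$.
\end{theorem}

In particular $\Lambda(F)$ contains the center of the cube.

\begin{definition}
The {\em defect} $\eps(F)$ is the smallest $\eps \in [0,1/2]$ such that
$[\eps,1-\eps]^{\binom n2} \subseteq \Lambda(F)$. A {\em corner} is a point of
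$\{0,1\}^{\binom n2}$.
\end{definition}

Separating a point from $\Lambda(F)$ by a hyperplane shows that, in the
maximum norm,
\begin{equation}
\label{EQN:hull}
\eps(F) \leq \eps \quad\text{if every corner is within $\eps$ of $\Lambda(F)$.}
\end{equation}

When all components share one symmetric marginal, the correlations are
$2\lambda_{ij} - 1$, and nonnegative definiteness forces $\eps(F) \geq 1/4$.
General marginals behave very differently.

\begin{theorem}
\label{THM:bern}
Let $0 < \eps \leq 1/2$, and let $F_i$ be $\bern(p_i)$, where
$1/2 \geq p_1 \geq \cdots \geq p_n > 0$ and $\sum_{k > j} p_k \leq \eps p_j$
for all $j \geq 2$. Then $\eps(F) \leq \eps$.
\end{theorem}

\begin{proof}
For these marginals $\lambda_{ij} = \prob(X_i = X_j = 1)/p_j$ when $i < j$.
Fix target weights in $[\eps,1-\eps]$. Draw $J \in \{0,\ldots,n\}$ with
$\prob(J = k) = q_k$. Given $J = k$, set $X_i = 0$ for $i > k$, set $X_k = 1$
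if $k \geq 1$, and draw $X_i \sim \bern(b_{ik})$ independently for $i < k$.
The marginals and weights are correct when
\[
q_j = p_j - \sum_{k > j} q_k b_{jk}, \qquad
q_j b_{ij} = \lambda_{ij} p_j - \sum_{k > j} q_k b_{ik} b_{jk} \quad (i < j).
\]
Solve these equations in the order $j = n,\ldots,2$. If $q_k \in (0,p_k]$ and
$b_{ik} \in [0,1]$ for all $k > j$, then both sums lie in $[0,\eps p_j]$.
Hence $0 \leq q_j b_{ij} \leq (1-\eps) p_j \leq q_j \leq p_j$, and the
induction continues.

It remains to check $q_1$ and $q_0$. The equation for $b_{12}$ gives
\[
\eps p_2 \leq \lambda_{12} p_2 \leq \sum_{k > 1} q_k b_{1k}
 \leq \lambda_{12} p_2 + \eps p_2 \leq p_2.
\]
So $0 \leq q_1 \leq p_1 - \eps p_2$. Since
$q_2 + \cdots + q_n \leq (1+\eps) p_2$, we get
$q_1 + \cdots + q_n \leq p_1 + p_2 \leq 1$, and $q_0$ takes the remaining mass.
\end{proof}

The proof is a simulation algorithm, with $O(n^3)$ steps of setup and $O(n)$
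steps per draw. It shows that every graph with weights in $(0,1)$ is a
convexity graph. Atoms are not needed for a small defect. Adding small
independent normal noise to each component preserves the covariances and
barely moves $c_{ij}^\pm$, so by~\eqref{EQN:hull} it barely raises the bound
on the defect.

The cost of Theorem~\ref{THM:bern} is that some covariance intervals are very
short: $w_{1n} = p_n \leq \eps^{n-2}$. Our main result is that, up to a
constant factor in $\eps$, no marginals on $[0,1]$ do better.

\begin{theorem}
\label{THM:main}
Let $n \geq 3$ and $0 < \delta \leq 1/2$. If $F_1,\ldots,F_n$ are supported in
$[0,1]$ and $w_{ij} \geq \delta$ for all $i < j$, then
\[
\eps(F) \geq c\,\delta^{1/(n-2)},
\]
where $c > 0$ is an absolute constant. There are Bernoulli marginals that
satisfy these conditions and have $\eps(F) \leq 3\,\delta^{1/(n-2)}$.
\end{theorem}

The proof gives $c = 2^{-24}$, which we have not tried to improve. As an
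example, suppose each marginal is the empirical distribution of $N$
observations. After rescaling each range to $[0,1]$, formula~\eqref{EQN:width}
below gives $w_{ij} \geq 1/N$. So a defect of at most $\eps$ requires
$N \geq (c/\eps)^{n-2}$.

The last theorem says which of the bounds can be attained exactly and
simultaneously. Describe a corner by the signs
$\sigma_{ij} = 2\lambda_{ij} - 1$, with $\sigma_{ii} = 1$, and call a triple
{\em odd} if $\sigma_{ij}\sigma_{jk}\sigma_{ik} = -1$. For $X_i \sim F_i$ put
\[
m_i(1) = \prob(X_i > \operatorname{ess\,inf} X_i), \qquad
m_i(-1) = \prob(X_i < \operatorname{ess\,sup} X_i).
\]

\begin{theorem}
\label{THM:corners}
Let $n \geq 3$.
\begin{enumerate}
\item[(i)] A corner $\sigma$ lies in $\Lambda(F)$ if and only if the following
holds. For every set $I$ of at least three indices, and all signs
$(s_i)_{i \in I}$ with $s_i s_j \sigma_{ij} = -1$ for distinct $i,j \in I$,
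\begin{equation}
\label{EQN:da}
\sum_{i \in I} m_i(s_i) \leq 1 \quad\text{or}\quad
\sum_{i \in I} m_i(-s_i) \leq 1.
\end{equation}
\item[(ii)] The number of corners in $\Lambda(F)$ is between $2^{n-1}$ and
$n!$. It is $2^{n-1}$ for continuous marginals, and $n!$ when $F_i$ is
$\bern(2^{-i})$.
\item[(iii)] A corner lies in $\Lambda(F)$ for some $F$ if and only if
$1,\ldots,n$ can be identified with the edges of a tree so that the odd
triples are exactly those not contained in a path.
\end{enumerate}
\end{theorem}

For the corner with all weights $0$, part (i) is Dall'Aglio's theorem. The
systems of triples in (iii) were introduced by Seidel and Tsaranov, and
Cameron~\cite{cam} proved that they are the two-graphs containing neither the
pentagon nor the hexagon. So a corner is impossible for all marginals exactly
when some five or six vertices have the same odd triples as they would if
their edges of weight $0$ formed a single cycle through them all.

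Section~\ref{SEC:main} proves Theorem~\ref{THM:main}, and along the way finds
the defect of any three marginals up to a constant factor.
Section~\ref{SEC:corners} proves Theorem~\ref{THM:corners}.

\section{Proof of Theorem~\ref{THM:main}}
\label{SEC:main}

Integrals in $t$ are over $(0,1/2)$. Define the {\em spread} of $F_i$ by
\[
d_i(t) = F_i^{-1}(1-t) - F_i^{-1}(t).
\]
It is nonnegative, nonincreasing, and positive near $0$. Pairing $u = t$ with
$u = 1-t$ gives
\begin{equation}
\label{EQN:width}
w_{ij} = \int_0^1 F_i^{-1}(u)\,[F_j^{-1}(u) - F_j^{-1}(1-u)]\,du
 = \int d_i d_j\,dt.
\end{equation}
We first show that if the defect is small, then however the spreads are
rescaled, three of them are rarely large together. We then show that this
forces their sum to grow by a factor of order $1/\eps$ about $n/2$ times as
$t$ decreases.

\subsection{The $n = 3$ case}
\label{SEC:three}

Translate the marginals so that $F_i^{-1}(1/2) = 0$. Let $A_i(x)$ be the event
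$\{X_i > x\}$ for $x > 0$, and the event $\{X_i \leq x\}$ for $x < 0$. Its
probability $p_i(x)$ is at most $1/2$. We have
\begin{equation}
\label{EQN:layers}
X_i = \int_{\mathbb{R}} \sgn(x)\,\ind_{A_i(x)}\,dx,
\end{equation}
and therefore
$\mean[X_iX_j] = \iint \sgn(xy)\,\prob(A_i(x) \cap A_j(y))\,dx\,dy$.

For a comonotone pair, $A_i(x)$ and $A_j(y)$ are nested when $xy > 0$ and
disjoint when $xy < 0$. For a countermonotone pair the two cases are
exchanged. Given a sign $\sigma_{ij}$, measure the departure from this pattern
by the nonnegative function
\[
v_{ij}(x,y) =
\begin{cases}
\min\{p_i(x),p_j(y)\} - \prob(A_i(x) \cap A_j(y)) & \text{if } \sigma_{ij}xy > 0,\\
\prob(A_i(x) \cap A_j(y)) & \text{if } \sigma_{ij}xy < 0.
\end{cases}
\]
Comparing $\mean[X_iX_j]$ with its extreme value gives
\begin{equation}
\label{EQN:violation}
\iint v_{ij}\,dx\,dy =
\begin{cases}
(1-\lambda_{ij})\,w_{ij} & \text{if } \sigma_{ij} = 1,\\
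\lambda_{ij}\,w_{ij} & \text{if } \sigma_{ij} = -1.
\end{cases}
\end{equation}

\begin{lemma}
\label{LEM:three}
For any three marginals,
\[
\int \min\{d_1d_2,\,d_1d_3,\,d_2d_3\}\,dt
 \leq 128\,\eps(F)\,(w_{12} + w_{13} + w_{23}).
\]
\end{lemma}

\begin{proof}
Let $\eps = \eps(F)$. For each of the eight corners $\sigma$, choose a joint
distribution with $\lambda_{ij} = 1-\eps$ where $\sigma_{ij} = 1$, and
$\lambda_{ij} = \eps$ elsewhere. Let $V_{ij}$ be the sum of the eight
corresponding functions $v_{ij}$. By~\eqref{EQN:violation} its integral is
$8\eps w_{ij}$. For all nonzero $x_1,x_2,x_3$,
\begin{equation}
\label{EQN:triangle}
\min_i p_i(x_i) \leq V_{12}(x_1,x_2) + V_{13}(x_1,x_3) + V_{23}(x_2,x_3).
\end{equation}
To see this, suppose the minimum is $p_3(x_3)$, and take the corner with
$\sigma_{13}x_1x_3 > 0$, $\sigma_{23}x_2x_3 > 0$ and $\sigma_{12}x_1x_2 < 0$.
Writing $A_i = A_i(x_i)$, we have
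\[
A_3 \subseteq (A_3 \setminus A_1) \cup (A_3 \setminus A_2) \cup (A_1 \cap A_2),
\]
and the three events on the right have probabilities $v_{13}$, $v_{23}$ and
$v_{12}$.

On each of the four planes $x_3 = \pm x_1 \pm x_2$ put the measure
$dx_1\,dx_2$, and let $W$ be the sum of these measures. Each of the four
projects to Lebesgue measure on every coordinate plane. So the right side
of~\eqref{EQN:triangle} has $W$-integral $32\eps(w_{12} + w_{13} + w_{23})$.

The left side has $W$-integral $\int W\{\min_i p_i(x_i) \geq t\}\,dt$. Fix $t$,
and suppose that $d_3(t)$ is the largest spread. We have $p_i(x) \geq t$ for
every nonzero $x$ strictly between $F_i^{-1}(t)$ and $F_i^{-1}(1-t)$. Hence
$p_i \geq t$ on an open interval $J_i$ of length $d_i(t)/2$ with $0$ as an
endpoint. For almost every $(x_1,x_2) \in J_1 \times J_2$, one of the numbers
$\pm(|x_1| - |x_2|)$ lies in $J_3$. Therefore
$W(J_1 \times J_2 \times J_3) \geq d_1(t)d_2(t)/4$, and the lemma follows.
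\end{proof}

In three dimensions this is the only obstruction, whether or not the
marginals are bounded.

\begin{proposition}
\label{PROP:three}
For three marginals let $\omega = \int \min_{i<j} (d_id_j/w_{ij})\,dt$. Then
$\omega/384 \leq \eps(F) \leq \omega$.
\end{proposition}

\begin{proof}
For the lower bound, rescale the components so that
$w_{12} = w_{13} = w_{23} = 1$ and apply Lemma~\ref{LEM:three}.

For the upper bound we use the antithetic construction of~\cite{hm}, with
signs $s_i(t)$ that depend on the quantile. Let $T$ be uniform on $(0,1/2)$
and let $\xi$ be an independent fair sign. Set $X_i = F_i^{-1}(1-T)$ if
$\xi s_i(T) = 1$, and $X_i = F_i^{-1}(T)$ otherwise. Then $X_i \sim F_i$ and
\[
\lambda_{ij} = \int \ind(s_i(t) = s_j(t))\,\frac{d_id_j}{w_{ij}}\,dt.
\]
Given a corner $\sigma$, choose the signs at each $t$ so that
$s_is_j = \sigma_{ij}$ on the two edges where $d_id_j/w_{ij}$ is largest. The
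resulting graph is within $\omega$ of the corner, and~\eqref{EQN:hull} applies.
\end{proof}

\subsection{Higher dimensions: merging marginals}

Let $e_k$ denote the $k$th elementary symmetric polynomial. For vectors $a$
and $d$ write $ad = (a_1d_1,\ldots,a_nd_n)$, and read $0/0$ as $0$.

\begin{lemma}
\label{LEM:merge}
For any $n \geq 3$ marginals and all $a_1,\ldots,a_n > 0$,
\[
\int \frac{e_3(ad)}{e_1(ad)}\,dt \leq 384\,\eps(F) \int e_2(ad)\,dt.
\]
In particular $\eps(F) > 0$.
\end{lemma}

\begin{proof}
Let $\eps = \eps(F)$. Partition the indices into nonempty groups
$I_1,I_2,I_3$, and let $G_k$ be the distribution of
$\sum_{i \in I_k} a_i F_i^{-1}(U)$. Its spread is
$D_k = \sum_{i \in I_k} a_i d_i$. The extreme covariances of $G_k$ and $G_l$
are $\sum_{i \in I_k,\, j \in I_l} a_i a_j c_{ij}^{\pm}$.

We claim that $\eps(G_1,G_2,G_3) \leq \eps$. Take targets
$\mu_{12},\mu_{13},\mu_{23} \in [\eps,1-\eps]$. Choose $X$ with marginals $F$
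so that $\lambda_{ij} = \mu_{kl}$ between $I_k$ and $I_l$, and
$\lambda_{ij} = 1/2$ within groups. Put $Y_k = \sum_{i \in I_k} a_i X_i$. A sum
is dominated in convex order by the comonotone sum with the same
marginals~\cite{mn}. So by Strassen's theorem~\cite{str} there is
$Z_k \sim G_k$ with $\mean[Z_k \mid Y_k] = Y_k$. Given $(Y_1,Y_2,Y_3)$, draw
the $Z_k$ independently from these conditional laws. Then
$\cov(Z_k,Z_l) = \cov(Y_k,Y_l)$ for $k \neq l$, so $(Z_k,Z_l)$ has convexity
parameter $\mu_{kl}$. This proves the claim.

The smallest product $D_kD_l$ equals $D_1D_2D_3/\max_k D_k$, and
$\max_k D_k \leq e_1(ad)$. Lemma~\ref{LEM:three} now gives
\[
\int \frac{D_1D_2D_3}{e_1(ad)}\,dt
 \leq 128\,\eps \int (D_1D_2 + D_1D_3 + D_2D_3)\,dt.
\]
This also holds if a group is empty. Assign the indices to groups
independently and uniformly at random. Then $D_1D_2D_3$ has mean
$(2/9)e_3(ad)$, and the integrand on the right has mean $(2/3)e_2(ad)$. Taking
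expectations proves the inequality. Its left side is positive because all the
spreads are positive near $0$.
\end{proof}

\subsection{The exponent $n-2$}

What remains is a statement about monotone functions.

\begin{lemma}
\label{LEM:growth}
Let $n \geq 3$ and $\delta,\kappa > 0$. Let
$f_1,\ldots,f_n : (0,1/2) \to [0,1]$ be nonincreasing, with
$\int f_if_j\,dt \geq \delta$ for $i \neq j$. Suppose that
\begin{equation}
\label{EQN:kappa}
\int \frac{e_3(af)}{e_1(af)}\,dt \leq \kappa \int e_2(af)\,dt
\quad\text{for all } a_1,\ldots,a_n > 0.
\end{equation}
Then $\delta \leq (2^{15}\kappa)^{n-2}$.
\end{lemma}

\begin{proof}
First let $n$ be odd. We prove the stronger bound
\begin{equation}
\label{EQN:odd}
\delta \leq 64\,(96\kappa)^{n-2}.
\end{equation}
Since $\delta \leq 1/2$, we may assume $48\kappa < 1$.

{\em Choosing the scales.} We use matrix scaling, as in Sinkhorn and
Knopp~\cite{sk}. Consider the function of $u \in \mathbb{R}^n$ given by
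\[
\sum_{i<j} \left( \exp(u_i+u_j) \int f_if_j\,dt - \frac{u_i+u_j}{n-1} \right).
\]
Each term is bounded below and tends to infinity with $|u_i+u_j|$. Since
$n \geq 3$, the linear map $u \mapsto (u_i+u_j)_{i<j}$ is injective, so the
function has a minimizer. At the minimizer put $a_i = \exp(u_i)$,
$g_i = a_if_i$ and $S = \sum_i g_i$. Let $P_{ij} = \int g_ig_j\,dt$ for
$i \neq j$, and $P_{ii} = 0$. The vanishing of the gradient says that $P$ is
doubly stochastic. Hence $\int e_2(g)\,dt = n/2$, and
\begin{equation}
\label{EQN:ceiling}
g_i(t)\,g_j(t') \leq a_ia_j \leq 1/\delta
\quad\text{for all $t,t'$ and all $i \neq j$.}
\end{equation}

{\em Choosing $n$ pairs.} By Birkhoff's theorem $P$ is a convex combination of
permutation matrices. So there is a random permutation $\pi$, without fixed
points, such that $\prob(\pi(i) = j) = P_{ij}$. Given $\pi$, draw $T_i$ with
density $g_ig_{\pi(i)}/P_{i\pi(i)}$, and let
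\[
R_i = 1 - \frac{g_i(T_i) + g_{\pi(i)}(T_i)}{S(T_i)}.
\]
This is the share of $S(T_i)$ that comes from outside the pair
$\{i,\pi(i)\}$. By~\eqref{EQN:kappa} and the inequality $2e_2(g) \leq S^2$,
\[
\mean \sum_i R_i = 6 \int \frac{e_3(g)}{S}\,dt \leq 3\kappa n, \qquad
\mean \sum_i \frac{1}{S(T_i)^2} = \int \frac{2e_2(g)}{S^2}\,dt \leq \frac12.
\]
Thus $\sum_i R_i/(6\kappa n) + \sum_i S(T_i)^{-2}$ has mean at most $1$, and
we can fix an outcome with
\begin{equation}
\label{EQN:outcome}
\sum_i R_i \leq 6\kappa n \quad\text{and}\quad S(T_i) \geq 1 \text{ for all } i.
\end{equation}
Counting repeats, every index belongs to exactly two of the $n$ pairs
$\{i,\pi(i)\}$.

Discard the pairs with $R_i > 1/2$. There are at most $12\kappa n$ of them. If
their number is odd, discard one more pair. In all, at most
$24\kappa n < n/2$ pairs are discarded. The number left is odd and at least
three. Write it as $\ell + 2$, so that $\ell \geq n - 2 - 24\kappa n$.

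{\em Growth of $S$.} List the remaining pairs so that their times satisfy
$t_1 \geq \cdots \geq t_{\ell+2}$. Let $r_k$ be the value of $R$ for the $k$th
pair, and let $S_k = S(t_k)$. Then $1 \leq S_1 \leq \cdots \leq S_{\ell+2}$.

Take $k \in \{1,3,\ldots,\ell\}$. Since $r_k \leq 1/2$, some member $i$ of the
$k$th pair has $g_i(t_k) \geq S_k/4$. As $i$ is in at most two pairs, there is
$k' \in \{k+1,k+2\}$ whose pair does not contain $i$. Monotonicity gives
\[
S_k/4 \leq g_i(t_k) \leq g_i(t_{k'}) \leq r_{k'} S_{k'}.
\]
So $r_{k'} > 0$ and
\begin{equation}
\label{EQN:step}
S_{k+2} \geq S_{k'} \geq \frac{S_k}{4r_{k'}}.
\end{equation}
At the last step $k = \ell$, also take a member $j$ of pair $\ell'$ with
$g_j(t_{\ell'}) \geq S_{\ell'}/4$. Then $j \neq i$, so~\eqref{EQN:ceiling}
gives $S_\ell S_{\ell'} \leq 16/\delta$. Combining this with~\eqref{EQN:step}
and $S_1 \geq 1$,
\[
\delta \leq 16\,(4r_{\ell'}) \prod_{k = 1,3,\ldots,\ell-2} (4r_{k'})^2.
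\]
After the $16$ there are $\ell$ factors, counting each square as two. The
indices $k'$ are distinct, so by~\eqref{EQN:outcome} these factors add up to
at most $48\kappa n$. The inequality of arithmetic and geometric means gives
\[
\delta \leq 16 \left( \frac{48\kappa n}{\ell} \right)^{\ell}
 \leq 16\,(n/\ell)^{\ell}\,(48\kappa)^{-24\kappa n}\,(48\kappa)^{n-2}.
\]
Apply $x^{-x} \leq \exp(1/e)$ to $x = \ell/n$ and to $x = 48\kappa$. The two
middle factors then have product at most $\exp(3n/(2e)) \leq 2^n$. This
proves~\eqref{EQN:odd}.

{\em Even $n$.} We may assume $\kappa < 1$. Raise each $f_i$ to $1$ on
$(0,\kappa\delta)$, and let $f_{n+1}$ be the indicator of that interval. The
product of any two of the $n+1$ new functions has integral at least
$\kappa\delta$. Outside $(0,\kappa\delta)$ the integrands
in~\eqref{EQN:kappa} are unchanged. Inside it, the left integrand is
\[
\frac{e_3(a) + a_{n+1}e_2(a)}{e_1(a) + a_{n+1}} \leq e_2(a),
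\qquad a = (a_1,\ldots,a_n).
\]
It contributes at most $\kappa\delta\,e_2(a)$, which is at most the original
right side of~\eqref{EQN:kappa}. The integral on the right has not decreased,
so the new functions satisfy~\eqref{EQN:kappa} with $2\kappa$ in place of
$\kappa$. Now~\eqref{EQN:odd} gives $\kappa\delta \leq 64\,(192\kappa)^{n-1}$.
Since $n - 2 \geq 2$,
\[
\delta \leq 2^{14}(192\kappa)^{n-2} \leq (2^{15}\kappa)^{n-2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Marginals on $[0,1]$ have spreads at most $1$. By~\eqref{EQN:width} and
Lemma~\ref{LEM:merge}, Lemma~\ref{LEM:growth} applies to $f_i = d_i$ with
$\kappa = 384\,\eps(F)$. Hence $\delta \leq (2^{24}\eps(F))^{n-2}$.

For the second statement, let $\theta = (2\delta)^{1/(n-2)}$. Take Bernoulli
marginals with $p_1 = 1/2$ and $p_k = \theta^{k-2}/2$ for $k \geq 2$. Then
$w_{ij} = \min\{p_i,p_j\} \geq p_n = \delta$. If $\theta \leq 1/3$,
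Theorem~\ref{THM:bern} gives $\eps(F) \leq \theta/(1-\theta) \leq 3\theta/2$.
Otherwise $\eps(F) \leq 1/2 \leq 3\theta/2$. In both cases
$\eps(F) \leq 3\,\delta^{1/(n-2)}$.
\end{proof}

\section{Proof of Theorem~\ref{THM:corners}}
\label{SEC:corners}

\subsection{A forest of tails}

Keep the notation and centering of Section~\ref{SEC:three}, now with $n$
marginals, and fix a corner $\sigma$. A {\em tail} is a pair $\alpha = (i,x)$
with $x \neq 0$ and $p_i(x) > 0$. It has index $i$, sign $s_\alpha = \sgn(x)$,
and size $p_\alpha = p_i(x) \leq 1/2$. Tails with the same index, sign and
size are identified. Every index has at least one tail. Since
$0 < p_\alpha < 1$,
\begin{equation}
\label{EQN:tailsize}
p_\alpha \leq m_i(s_\alpha) \quad\text{and}\quad
1 - p_\alpha \leq m_i(-s_\alpha).
\end{equation}
Say that $(i,x)$ and $(j,y)$ {\em agree} if $\sigma_{ij}xy > 0$, and
{\em clash} otherwise. By~\eqref{EQN:violation}, the corner is attained if
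tails that agree have nested events and tails that clash have disjoint events.
Families of nested or disjoint sets are classically described by forests (see
for instance~\cite{eg}). The next lemma obtains such a forest
from~\eqref{EQN:da} alone.

\begin{lemma}
\label{LEM:forest}
Suppose $\sigma$ satisfies the condition in Theorem~\ref{THM:corners}(i). List
any finite set of tails in order of nonincreasing size. Then there is a rooted
forest on the list, with parents preceding their children, in which two
distinct tails agree exactly when one is an ancestor of the other. The roots
have total size at most $1$, and the children of any $\alpha$ have total size
at most $p_\alpha$.
\end{lemma}

\begin{proof}
If three or more signed indices satisfy $s_is_j\sigma_{ij} = -1$ in pairs, then
the indices are distinct. Indeed, two copies of one index would need opposite
signs, and a third member could not satisfy the relation with both. This lets
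us apply~\eqref{EQN:da} to prove two facts.

(a) {\em Pairwise clashing tails have total size at most $1$.} This is clear
for one or two tails. For more, \eqref{EQN:da} and~\eqref{EQN:tailsize} give
$\sum p_\beta \leq 1$ or $\sum (1-p_\beta) \leq 1$. The second is impossible,
since each $p_\beta \leq 1/2$.

(b) {\em If two or more pairwise clashing tails $\beta$ all agree with
$\alpha$, then $\sum p_\beta \leq p_\alpha$.} Reverse the sign of $\alpha$ and
apply~\eqref{EQN:da} to $\alpha$ and the $\beta$'s together.
By~\eqref{EQN:tailsize}, either $\sum p_\beta + (1-p_\alpha) \leq 1$ or
$\sum (1-p_\beta) + p_\alpha \leq 1$. Again the second is impossible.

Now let $\alpha,\beta,\gamma$ occur in this order in the list, and suppose
$\beta$ agrees with $\gamma$. Then $\alpha$ agrees with both of them or with
neither. Otherwise one of $\beta,\gamma$ would agree with two clashing tails,
one of which is $\alpha$. By (b) it would be strictly larger than $\alpha$,
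contrary to the order.

Define the parent of $\gamma$ to be the last earlier tail that agrees with it,
if there is one. By the previous paragraph and induction along the list, the
earlier tails that agree with $\gamma$ are exactly its ancestors. So the roots
clash in pairs, and so do the children of any tail. The bounds on sizes follow
from (a) and (b), or from the order when there is only one child.
\end{proof}

\subsection{Attaining and counting corners}

\begin{proof}[Proof of Theorem~\ref{THM:corners}]
(i) Suppose $X$ attains $\sigma$, and let $I$ and $(s_i)$ be as in the
statement. Then the variables $s_iX_i$, $i \in I$, are pairwise
countermonotone. Dall'Aglio's theorem (\cite{da}, restated
in~\cite[Lemma 2]{llw}) applies to three or more such nondegenerate variables.
It says that either almost surely at most one exceeds its essential infimum,
or almost surely at most one is below its essential supremum. This
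gives~\eqref{EQN:da}.

Conversely, assume the condition. First suppose the marginals have finite
support, so that Lemma~\ref{LEM:forest} applies to the set of all tails. Give
the roots disjoint subintervals of $[0,1]$, and give the children of each tail
disjoint subintervals of its interval, always with length equal to size. Use
these intervals as the events $A_i(x)$, with $A_i(x)$ empty when $p_i(x) = 0$,
and define $X_i$ by~\eqref{EQN:layers}. For a fixed $i$, events of the same
sign are nested and events of opposite signs are disjoint, so $X_i \sim F_i$.
Every $v_{ij}$ vanishes, so $X$ attains $\sigma$.

For general marginals, take nondecreasing functions $\phi_k$ with finite range
such that $\phi_k(x) \to x$ for all $x$. For large $k$ the laws of
$\phi_k(F_i^{-1}(U))$ are nondegenerate, and their values $m_i(\pm 1)$ are no
larger than those of $F_i$. So some vector with these marginals attains
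$\sigma$. These vectors form a tight sequence. Any subsequential limit in
distribution has marginals $F$, and each of its pairs is comonotone or
countermonotone as $\sigma$ prescribes.

(ii) Theorem~\ref{THM:hm} gives the $2^{n-1}$ corners of the form
$\sigma_{ij} = s_is_j$. If the marginals are continuous, then every
$m_i(\pm 1)$ is $1$, and (i) excludes odd triples. In that case
$\sigma_{ij} = \sigma_{1i}\sigma_{1j}$, so there are no other corners.

For the upper bound, fix one tail for each index and list these $n$ tails by
nonincreasing size. Each corner in $\Lambda(F)$ gives a forest on this list.
The forest determines which tails agree, and so determines the corner. The
$k$th tail is a root or has one of $k-1$ possible parents, so there are at
most $n!$ forests.

For $\bern(2^{-i})$ marginals we have $\sum_i 2^{-i} < 1$ and
$\sum_{k>j} 2^{-k} < 2^{-j}$. So every forest on $1,\ldots,n$ with parents
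preceding children can be realized by nested intervals of lengths $2^{-i}$.
Their indicators have $\lambda_{ij} = 1$ if one of $i,j$ is an ancestor of the
other, and $\lambda_{ij} = 0$ otherwise. This gives $n!$ different corners.

(iii) Given an attained corner, take its forest from (ii). Join the roots to a
new vertex to make a tree, and identify each index with the edge from its tail
to that tail's parent. A triple is odd exactly when an odd number of its pairs
clash. There are three clashes when no member is an ancestor of another. There
is one clash when one member is an ancestor of the other two, and neither of
those is an ancestor of the other. These are precisely the cases in which the
three edges do not lie on a path.

Conversely, given a tree as in the statement, root it anywhere. Its edges then
form a rooted forest. Order them with parents first and realize the forest by
Bernoulli variables $X_i$ as in (ii). Their corner $\sigma'$ has the same odd
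triples as $\sigma$. Hence $\sigma_{ij} = s_is_j\sigma'_{ij}$ with
$s_i = \sigma_{1i}\sigma'_{1i}$, and $(s_1X_1,\ldots,s_nX_n)$ attains $\sigma$.
\end{proof}

\section{Conclusions}

In three or more dimensions the Fr\'echet-Hoeffding bounds never describe the
attainable correlations completely. Of the $2^{\binom n2}$ ways to choose one
bound for each pair, given marginals allow at most $n!$, and Dall'Aglio's
condition applied to subsets decides which. Yet a single choice of marginals
can come arbitrarily close to all of them. For marginals on $[0,1]$, a defect
of at most $\eps$ forces some covariance interval to have length at most
$(\eps/c)^{n-2}$, and Bernoulli marginals with geometrically decreasing means
show that only the constant $c$ can be improved. So Bernoulli marginals appear
at both ends of the problem: with means $1/2$ they are the most restrictive,
and with geometric means they are, in this sense, the least. For unbounded
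marginals, Lemma~\ref{LEM:merge} still bounds the defect from below, and
Proposition~\ref{PROP:three} determines it up to a constant when $n = 3$. We
do not know a comparable formula for $n \geq 4$.

\end{document}
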